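# When Constraints and Auxiliary Predicates Can Replace Object Identity in the Ideal Refinement of Datalog Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In general, Datalog clauses have no ideal downward refinement operator under θ-subsumption. The usual remedy, Object Identity, changes the meaning of clauses. We ask when one can keep every clause, its meaning and every legal database, and instead add finitely many auxiliary predicates and constraints. For a fixed head and any finite set of embedded dependencies, we prove that such an extension, with an ideal operator on all of its clauses, exists if and only if subsumption relative to the dependencies is decidable. If only finite databases are admitted, the criterion also requires a finite canonical database for every satisfiable clause. Primary keys, inclusion dependencies and Datalog rules suffice for the extension. For clauses about graphs, neither the inclusion dependencies nor the rules can be omitted. Over finite databases we give a simple explicit extension for schemas with keys and either rules or acyclic foreign keys. Our operators are computable; we do not claim that they are efficient.

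## 1 INTRODUCTION

Inductive Logic Programming (ILP) algorithms search for patterns in databases with several tables. Most of them start from a general clause and specialize it with a *downward refinement operator* ρ. Such an operator is called *ideal* if it has three properties:

1. it is finite: ρ(C) is a finite set that can be computed from C;
2. it is proper: every member of ρ(C) is strictly more specific than C;
3. it is complete: every clause strictly more specific than C is reached, up to equivalence, in finitely many steps.

Van der Laag and Nienhuys-Cheng showed that θ-subsumption admits no such operator in general [13]. The standard remedies change the order or bound the language. Under Object Identity (OI), different terms must denote different objects, and ideal operators exist for clauses [9] and for theories [10]. They also exist for an order relative to a bottom clause [16]. Nijssen and Kok pointed out that OI gives clauses unintended meanings, and used primary keys to lift it from the variables that keys determine [14]. Their other variables remain under OI. They left open how foreign keys, participation constraints and more general constraints are related to refinement operators.

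We determine when constraints can remove OI altogether. A database designer may add auxiliary tables and constraints, but may not exclude any database that was legal before. Subsumption between the original clauses is then unchanged. The operator has to be ideal for *all* clauses of the enlarged language, including those that mention the new tables. For a fixed head and finitely many embedded dependencies we obtain the following results.

- An ideal extension exists exactly when subsumption is decidable and every satisfiable clause has a canonical database. The second condition is automatic if infinite databases are admitted (Theorem 1).
- For clauses about graphs, no extension that uses only keys, foreign keys and participation constraints is ideal. Neither is one that uses only keys and Datalog rules (Theorem 2).
- Over finite databases, a schema of functional and inclusion dependencies has an ideal extension for every head exactly when every fact and element lies in a legal subdatabase of bounded size. One explicit extension then serves all heads (Theorem 3).

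The closest work on constraints that we know of, besides [14], is that of ten Cate, Dalmau and Opršal [6]. They construct finite dualities for acyclic queries under certain dependencies, whereas we need finite sets of specializations for all queries. The form of Theorem 1, and its easy direction, follow the characterization of groups with decidable word problem by Boone and Higman [2]. Finite axiomatization with extra predicates goes back to Kleene and to Craig and Vaught [7], and dependencies are known to simulate Turing machines [3, 15, 17]. These simulations control the queries in a designated vocabulary. Our difficulty is that a clause may also query the simulation itself, and such a clause must be refined as well.

The second section fixes terminology and illustrates the problem. The third proves the criterion, and the fourth shows which constraints are needed. The fifth section gives the explicit extension. Section six concludes.

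## 2 PREREQUISITES AND PROBLEM DESCRIPTION

A *language* $L$ has finitely many types (at least one), typed predicates and typed constants. A *database* gives a nonempty domain to each type, a table to each predicate and a value to each constant. An *atom* is $P(\bar t)$, $t=t'$, $\top$ or $\bot$. A *positive* formula is built from atoms with $\wedge,\vee,\exists$. It is *conjunctive* if it contains no $\vee$.

As in [14], the head of all clauses is fixed. We treat its variables as constants, so that a database includes the example to be classified. A *clause* is identified with its body, a conjunctive sentence.

A *dependency* is a universally closed implication $\varphi\to\psi$ between conjunctive formulas. These are the embedded dependencies of database theory [1], with constants and $\bot$ allowed. We use the following special cases.

- *Functional dependencies*, which include primary keys.
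- *Inclusion dependencies*, which include foreign keys and participation constraints.
- *Rules*, whose conclusion is a single atom $P(\bar t)$ or $\bot$. A variable that occurs only in the conclusion ranges over its type.
- *Name constraints* $c=d\to\bot$, which are the rules that keep constants distinct.

In a *disjunctive dependency*, $\varphi$ and $\psi$ may be any positive formulas.

**Definition** A *bias* is a pair $\mathcal B=(L,\Sigma)$, where $\Sigma$ is a finite set of dependencies. In a *disjunctive bias* they may be disjunctive. In the *unrestricted setting*, a database is *legal* if it satisfies $\Sigma$. In the *finite setting*, it must also be finite. We write $D\succeq C$ if every legal database that satisfies $D$ satisfies $C$. The corresponding equivalence and strict order are $\sim$ and $\succ$.

Statements that name no setting hold in both. Without constraints, $\succeq$ on ordinary Datalog clauses is θ-subsumption. No variable is ever under OI.

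A conjunctive formula holds in a direct product iff it holds in each factor, so products preserve dependencies. A legal database is *canonical* for $C$ if the clauses true in it are exactly those $D$ with $C\succeq D$. In the unrestricted setting every satisfiable $C$ has one: take the product of one counterexample for each $D$ with $C\not\succeq D$.

The *diagram* $\delta(A)$ of a finite database $A$ is the clause that has a variable for each element and lists all facts and values of constants. It holds in $M$ iff there is a homomorphism $A\to M$. A finite legal $A$ is therefore canonical for $C$ iff $C\sim\delta(A)$.

**Definition** A *frontier* of $C$ is a finite set of clauses $E\succ C$ such that every $D\succ C$ satisfies $D\succeq E$ for one of them. Frontiers among positive sentences are defined in the same way. A bias is *ideal* if its clauses have an ideal operator for $\succeq$.

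The word frontier is taken from [5], where it is used for generalizations.

As a running example, take one binary predicate $e$ and no constraints. We read an undirected graph as a clause with two atoms for each edge. Let $K$ be the triangle. An odd wheel $W$ is not 3-colourable, so $K\wedge W\succ K$. Every proper subgraph of $W$ is 3-colourable, so a clause that follows from $K\wedge W$ and has fewer atoms than $W$ has edges already follows from $K$. As wheels can be arbitrarily large, $K$ has no frontier.

**Lemma 1** *A bias is ideal iff $\succeq$ is decidable on clauses and a frontier can be computed for every clause. A satisfiable clause that has a frontier has a canonical database.*

**Proof** If ρ is ideal, then ρ(C) is a frontier. Hence $C\not\succeq D$ iff $C\wedge D\succeq E$ for some $E\in\rho(C)$. In the unrestricted setting $\succeq$ is recursively enumerable, and in the finite setting it is co-recursively enumerable. The equivalence gives its complement the same property, so $\succeq$ is decidable.

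Conversely, list all clauses as $D_0,D_1,\dots$. Let $\rho(D_n)$ consist of a frontier of $D_n$ and all $D_k\succ D_n$ with $k\le n$. This operator is finite and proper. To reach $D_k\succ C$, repeatedly pass to a frontier member $E$ with $D_k\succeq E$. The clauses visited are distinct. Unless we meet a clause equivalent to $D_k$, we therefore meet one of index at least $k$, from which $D_k$ is one step away.

For the last claim, take the product of a legal model of $C$ and, for each frontier member $E$, a legal model of $C$ in which $E$ fails. It satisfies $C$ and no frontier member. If it satisfies $D$, then $C\wedge D\succ C$ is impossible, so $C\succeq D$. ∎

We say that $M$ *dominates* $A$ if every positive sentence true in $A$ is true in $M$. All our frontiers come from the next observation.

**Lemma 2** *Let $\succeq$ be entailment over a class $\mathcal K$ of databases. Suppose that from each positive sentence $\varphi$ one can compute finitely many* witnesses *$A\in\mathcal K$, each given by a decision procedure for its positive sentences, and positive sentences $\nu_A$, such that:*

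- *each witness $A$ satisfies $\varphi$ and not $\nu_A$;*
- *each member of $\mathcal K$ that satisfies $\varphi$ dominates a witness;*
- *each member of $\mathcal K$ in which $\nu_A$ fails is dominated by $A$.*

*Then $\succeq$ is decidable on positive sentences, and the sentences $\varphi\wedge\nu_A$ form a frontier of $\varphi$.*

**Proof** We have $\varphi\succeq\psi$ iff all witnesses satisfy $\psi$. The witness $A$ shows that $\varphi\wedge\nu_A\succ\varphi$. If $\psi\succ\varphi$, then $\psi$ fails in some witness $A$. No model of $\psi$ is dominated by $A$, so $\psi\succeq\varphi\wedge\nu_A$. ∎

## 3 IDEAL EXTENSIONS USING KEYS, INCLUSION DEPENDENCIES AND RULES

**Definition** A bias $\mathcal B^*=(L^*,\Sigma^*)$ is an *extension* of $\mathcal B=(L,\Sigma)$ if $L\subseteq L^*$ and the legal databases of $\mathcal B$ are exactly the restrictions to $L$ of the legal databases of $\mathcal B^*$.

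An extension may add types, predicates and constants, and its constraints may mention the head variables. It does not change $\succeq$ between clauses of $L$.

**Theorem 1** *In either setting, a bias has an ideal extension if and only if*

*(a) $\succeq$ is decidable on its clauses, and*

*(b) each of its satisfiable clauses has a canonical database.*

*Condition (b) always holds in the unrestricted setting. The extension can be chosen to have only primary keys, inclusion dependencies and rules.*

Every bias of functional dependencies and rules satisfies (a) and (b) in both settings, because the chase terminates [1]. This covers plain θ-subsumption, arbitrary primary keys and recursive Datalog background knowledge. Condition (a) fails, in the unrestricted setting, for a bias that describes the actions of a finitely presented monoid with undecidable word problem.

The construction has three steps. Lemma 3 obtains frontiers by using disjunction and infinitely many predicates and constraints. Lemma 4 makes the predicates and constraints finite in number without creating any new queries. Lemma 5 removes disjunction.

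### 3.1 Ranks

**Definition** A *staged theory* over $\mathcal B$ is a computable sequence of stages $(\mathcal P_n,\Gamma_n,\sigma_n)$, $n\ge0$. Here $\mathcal P_n$ is a finite set of new predicates of arity 0 or 1, $\Gamma_n$ is a finite set of disjunctive dependencies, and $\sigma_n$ is a positive sentence. The last two use only $L,\mathcal P_0,\dots,\mathcal P_n$.

Expand a legal database of $\mathcal B$ by all the new predicates, and let $\ell$ be the least $n$ for which $\sigma_n$ fails, or $\infty$ if there is none. The expansion is a *run* if $\Gamma_n$ holds for all $n\le\ell$ and the predicates of all stages after $\ell$ are empty. In the finite setting we also require $\ell<\infty$.

**Lemma 3** *Suppose $\mathcal B$ satisfies (a) and (b) and has a legal database. There is a staged theory such that every legal database expands to a run, entailment between positive sentences over runs is decidable, and their frontiers are computable.*

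**Proof** We choose a computable sequence of satisfiable clauses $C_n$, with canonical databases $M_n$, in which every satisfiable clause occurs infinitely often up to equivalence. In the unrestricted setting we simply list the satisfiable clauses with repetitions, using (a). In the finite setting we list every finite legal database infinitely often, up to isomorphism, as $M_n$, and put $C_n=\delta(M_n)$. By (b) this sequence has the required property.

*The stages* Stage $n$ introduces a nullary predicate $q_n$. The *rank* of a run is the least $n$ for which $q_n$ fails, or $\infty$. Rank $n$ will force the database to satisfy the same clauses as $M_n$.

In the unrestricted setting, $\sigma_n=\top$. With $q_{-1}=\top$, the set $\Gamma_n$ consists of
$$q_n\to q_{n-1},\qquad q_{n-1}\to q_n\vee C_n,\qquad q_{m-1}\wedge C_i\to q_m,$$
the last for all $i,m\le n$ with $C_m\not\succeq C_i$.

In the finite setting, $\sigma_n=q_n$, and stage $n$ also introduces a unary predicate $P_{n,a}$ for each element $a$ of $M_n$. The set $\Gamma_n$ contains $q_n\to P_{n,a}(x)$ for all $a$. It also contains the following statements, each with $q_n$ added as a disjunct to its conclusion:

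- every element is in exactly one $P_{n,a}$;
- the resulting map to $M_n$ preserves constants and facts;
- $\delta(M_n)$ holds with the variable of each $a$ taking a value in $P_{n,a}$.

As $M_n$ is finite, these are finitely many disjunctive dependencies. For instance, preservation of facts is expressed by forbidding each tuple that is not a fact of $M_n$.

In both settings, let $A_n$ be the following run on $M_n$. The predicates of stages before $n$ hold everywhere, $q_n$ fails, $P_{n,a}=\{a\}$ in the finite setting, and all later predicates are empty. Truth of positive sentences in $A_n$ is decidable uniformly in $n$: by (a) in the unrestricted setting, and by inspection in the finite setting.

Every legal database expands to a run. In the unrestricted setting we make all $q_n$ true. In the finite setting the database is isomorphic to some $M_n$.

*Properties of runs*

- (R1) In a run of rank $r$, the predicates of stages before $r$ hold everywhere, and $q_n$ holds iff $n<r$.
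- (R2) A run of finite rank $n$ satisfies the same positive sentences as $A_n$.
- (R3) A run of rank greater than $n$ that satisfies $C_n$ dominates $A_n$.

Property (R1) is immediate. In the unrestricted setting, every positive sentence is a positive Boolean combination of clauses of $L$ and letters $q_i$. A run of rank $n$ satisfies $C_n$ and no $C_i$ with $C_n\not\succeq C_i$, so it satisfies the same clauses as $M_n$. This gives (R2). Property (R3) holds because $M_n$ is canonical.

In the finite setting, $\Gamma_n$ provides homomorphisms in both directions between $A_n$ and any run of rank $n$, which gives (R2). For (R3), the clause $C_n$ provides a homomorphism from $M_n$, and by (R1) it preserves the new predicates.

*Witnesses* Given $\varphi$, choose $m$ such that all new predicates in $\varphi$ belong to stages before $m$. Replace their atoms by $\top$ and write the result as a disjunction of clauses of $L$. By (R1), it is equivalent to $\varphi$ on runs of rank at least $m$. For each satisfiable disjunct, find an equivalent $C_n$ with $n\ge m$. Let $s$ be the maximum of $m$ and the chosen indices. The witnesses are the $A_n$ with $n\le s$ that satisfy $\varphi$.

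Consider a run that satisfies $\varphi$. If its rank is at most $s$, it dominates a witness by (R2). Otherwise it satisfies a chosen $C_n$ and dominates $A_n$ by (R3). This $A_n$ is a witness, since it satisfies $C_n$ and has rank $n\ge m$.

Finally, put
$$\nu_{A_n}=q_n\vee\bigvee\{C_i : i<n,\ C_n\not\succeq C_i\}.$$
This sentence fails in $A_n$. A run in which it fails has some rank $i\le n$ and satisfies $C_i$. Hence $i=n$, or $i<n$ and $C_n\succeq C_i$. By (R2) and (R3), $A_n$ dominates the run. Lemma 2 now applies. ∎

### 3.2 A simulation that creates no new queries

An arbitrary finite axiomatization of the staged theory would not do. Its clauses could describe cycles, or fragments of computations that never take place, and such clauses need not have frontiers. We arrange that every pattern connected to the start of the computation can be evaluated, and that every other pattern is trivially true.

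**Lemma 4** *For every staged theory over $(L,\Sigma)$ there are a disjunctive bias $(L',\Theta)$, with $L\subseteq L'$ and $\Sigma\subseteq\Theta$, and a map $N\mapsto R(N)$ from its legal databases onto the runs that preserves the restriction to $L$. Positive sentences can be translated computably in both directions, preserving truth between $N$ and $R(N)$.*

**Proof** We write the proof for one type. For several types, read each $x_i$ and $y_j$ below, and each entry of a list, as a tuple with one component of each type. Let $k\ge2$ bound the arities in $L$, and let $\bar y=(y_1,\dots,y_k)$.

*The machine* We use a deterministic Turing machine that starts at cell 0 of a blank one-way tape. Every cell carries the same finite set of *registers*. A register of cell $i$ contains a positive formula with free variables among $x_1,\dots,x_i,\bar y$, and initially it contains $\bot$. The machine never reads registers. At each step, its state and scanned symbol may prescribe one of the following commands for the scanned cell $i$.

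- $X:=\theta$, where $\theta$ is one of:
  - an atom of $L$ in $\bar y$, constants and, if $i>0$, $x_i$;
  - $Y\wedge Z$, $Y\vee Z$ or $\exists y_jY$, for registers of cell $i$;
  - a register $Y$ of cell $i-1$;
  - $\exists x_{i+1}Y$, for a register of cell $i+1$, if that cell has been visited.
- *Introduce* in $X$, at cell 0. This stores $P$ or $P(y_1)$ for the next new predicate $P$. The command specifies only the arity and type of $P$.
- *Require* $Y\to Z$.
- *Test* $X$, at cell 0.

There are finitely many commands. The last two have no effect on the machine.

A fixed number of registers suffices to build at cell $i$, up to equivalence, any positive formula in $x_1,\dots,x_i$ over $L$ and the predicates introduced so far. Each introduced predicate is kept in a reserved register of its own cell and is fetched by copying; the quantifiers added in moving it left are vacuous. Write the formula as a disjunction of formulas $\exists x_{i+1}\dots x_m\,\gamma$, where $\gamma$ is a conjunction of atoms. An atom $P(t_1,\dots,t_r)$ is built at cell $m$ by conjoining $P(y_1,\dots,y_r)$ with the equalities $y_j=t_j$ and quantifying $\bar y$. An equality $y_j=x_h$ is created at cell $h$ and copied to the right. The atoms are accumulated into $\gamma$, which is moved left to cell $i$, where the disjuncts are accumulated.

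We fix a machine that does the following for $n=0,1,\dots$. It computes stage $n$, introduces the predicates of $\mathcal P_n$, builds and requires each member of $\Gamma_n$, and builds and tests $\sigma_n$. Its configuration at time $t$ is computable, and so is the formula $X_{t,i}$ in register $X$ of cell $i$. Neither depends on a database.

*Frames* The language $L'$ adds a type of *frames* with constants $o$ and $*$. Its new predicates are $Next(f,g)$, $Push(f,x,g)$, $Root(f)$, $Last(f)$, $Bad(f)$, a predicate $X(f,\bar y)$ for each register, and a unary *label* for each cell content. A cell content is a tape symbol, possibly together with a state.

The *intended frames* of a run are the pairs $\langle t,w\rangle$, where $w$ is a list of at most $t$ elements and $t$ is no later than the first test that fails in the run. The frames with the same $t$ form a *row*. A frame represents cell $|w|$ at time $t$, with $w$ assigned to $x_1,\dots,x_{|w|}$, and carries the label of that cell. We put $o=\langle0,\epsilon\rangle$ and
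$$Next(\langle t,w\rangle,\langle t+1,w\rangle),\qquad Push(\langle t,w\rangle,a,\langle t,wa\rangle),$$
$$X(\langle t,w\rangle,\bar y)\iff X_{t,|w|}(w,\bar y).$$
A frame is a root if $w$ is empty, and last if $|w|=t$. The intended frames have the following properties.

- (F1) $Next$ and $Push$ are partial injective functions of $f$ and of $(f,x)$, written $next(f)$ and $push(f,x)$.
- (F2) The frame $o$ is a root and is last. No push leads into a root or out of a last frame. If $g=next(f)$, then $push(g,x)$ is defined for every $x$, the frame $g$ is a root if $f$ is, and $push(g,x)$ is last if $f$ is.
- (F3) If $g=push(f,x)$ and one of $next(f)$, $next(g)$ is defined, then both are, and $next(g)=push(next(f),x)$.
- (F4) No frame has two labels, and $o$ has the initial label. The label of $next(f)$ follows by the transition rule from those of $f$ and its $Push$-neighbours. So does the label of $push(next(f),x)$ when $f$ is last. Here a root has no left neighbour, and cells beyond a last frame count as blank.
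- (F5) The registers of last frames are empty. If $g=next(f)$, then $X(g,\bar y)\leftrightarrow X(f,\bar y)$, unless the label of $f$ prescribes a change of $X$. For $X:=\theta$, the atom $X(g,\bar y)$ is equivalent to $\theta$ read at $f$. In this reading, $x_i$ and the left neighbour are accessed through $\exists f',x\;Push(f',x,f)$, and the right neighbour through $\exists x,f'\;Push(f,x,f')$. For an introduction, we only demand that $X(g,\bar y)$ depend on no variable of $\bar y$ other than the argument of the new predicate.
- (F6) If the label of $f$ requires $Y\to Z$, then $Y(f,\bar y)\to Z(f,\bar y)$. For a root $f$ whose label tests $X$, $next(f)$ is defined iff $\exists\bar y\,X(f,\bar y)$. For a root with any other label, $next(f)$ is defined.

After splitting into cases by labels, these are finitely many disjunctive dependencies. In each of them, every existentially quantified frame is tied by $Next$ and $Push$ atoms to a universally quantified one.

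We *weaken* each of these dependencies by adding to its conclusion the disjunct $Bad(f)$ for every universally quantified frame variable $f$. The set $\Theta$ consists of $\Sigma$, the weakened dependencies, and the following, which are not weakened.

- (F7) The frame $o$ is not bad. Badness passes in both directions along $Next$ and $Push$. Every new predicate, including $Bad$, holds whenever all its frame arguments are $*$, whatever its other arguments are.

*From runs to databases* Given a run, take its intended frames and one more frame $*$, which has only the facts demanded by (F7). A weakened dependency holds if one of its universally quantified frames is $*$. Otherwise it concerns intended frames only, and again it holds. This database is therefore legal. In the finite setting it is finite, because some test fails.

*From databases to runs* Let $N$ be legal. Call a frame *anchored* if it is connected to $o$ by $Next$ and $Push$ facts. No anchored frame is bad, so (F1)–(F6) hold for anchored frames without weakening.

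We construct rows in $N$, starting with $\langle0,\epsilon\rangle=o$. Suppose row $t$ has the intended pushes, root and last frames. By (F3), $next$ is defined on all of this row or on none of it. In the first case, put $\langle t+1,w\rangle=next\langle t,w\rangle$, and put $\langle t+1,wa\rangle=push(\langle t+1,w\rangle,a)$ for $|w|=t$. By (F2) and (F3), the new row has the same properties.

These frames are distinct. Indeed, $w$ is recovered by undoing pushes, and $t-|w|$ is the number of successive pushes still possible. They are also all the anchored frames. Their successors and predecessors are unique by (F1), roots have no $Push$-predecessor, and last frames have no $Push$-successor. A last frame has no $Next$-predecessor either, as (F2) would then give it a push. By (F2), the predicates $Root$ and $Last$ are exactly as intended on these frames. By (F4) and induction, so are the labels.

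Interpret each predicate of the staged theory by the register in which it was introduced, read in the row just after its introduction. If that row does not exist, let the predicate be empty. By (F5) and induction, all registers are as intended. By (F6), the rows end exactly at the first failing test, and all requirements up to that time hold. If $N$ is finite, some test must fail. We have thus defined a run $R(N)$. Applied to the database built from a run, this construction returns that run.

*Translation* A predicate of the staged theory is expressed in $L'$ by following a chain of $Next$ atoms of the right length from $o$ and reading a register.

For the other direction it suffices to translate a clause $C$ of $L'$. Connect two frame terms if they occur in the same atom. Delete all atoms whose frame terms are not connected to $o$. This preserves truth, since these atoms are satisfied by assigning $*$ to their frame variables, whatever the other variables denote. If $*$ is connected to $o$, translate $C$ to $\bot$.

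Otherwise every remaining frame variable must denote an anchored frame. Follow a spanning tree from $o$, and give each such variable an *address* $\langle t,u\rangle$, where $u$ is a list of terms of the original types. A $Next$ atom changes $t$ by one, a $Push$ atom appends its middle argument or removes the last entry, and an equality copies the address. If a step is impossible, or violates $0\le|u|\le t$, translate $C$ to $\bot$.

In any satisfying assignment, each frame variable denotes the frame named by its address. We can therefore eliminate the frame variables:

- $Next$ atoms, $Push$ atoms and frame equalities become equalities between list entries, or $\bot$ if the times or lengths do not fit;
- $Root$, $Last$, $Bad$ and label atoms become $\top$ or $\bot$;
- $X(f,\bar v)$, with $f$ at address $\langle t,u\rangle$, becomes $X_{t,|u|}(u,\bar v)$.

Finally, conjoin all $\sigma_n$ that are tested before the largest time in an address. This says that the required rows exist. The result is a positive sentence that holds in $R(N)$ iff $C$ holds in $N$. ∎

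### 3.3 Removing disjunction

It is well known that a table of truth values lets a conjunctive query express a disjunction; see for example [11]. Dependencies cannot force such a table to have exactly two values, because they are preserved by products. We therefore allow any Boolean algebra, and use the standard technique of Boolean products [4] to show that this does not affect the order of clauses.

**Lemma 5** *For every disjunctive bias $\mathcal T=(L,\Theta)$ there is a bias $\mathcal T^\circ$ that contains the non-disjunctive members of $\Theta$, such that each legal database $M$ of $\mathcal T$ has a legal expansion $M^\circ$. There is a computable map $C\mapsto C^\flat$ from the clauses of $\mathcal T^\circ$ to the positive sentences of $L$ such that*
$$D\succeq C\ \text{ in }\mathcal T^\circ\iff D^\flat\succeq C^\flat\ \text{ in }\mathcal T.$$
*For every positive sentence $\varphi$ of $L$ one can compute a clause $C$ with $C^\flat\sim\varphi$.*

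**Proof** Add a type of truth values with constants $0,1$ and tables for meet $\sqcap$, join $\sqcup$ and complement. Dependencies state that these are total functions that form a Boolean algebra with $0\ne1$. For each predicate $P$ of $L$, and for the equality $eq$ of each type of $L$, add a predicate $P^\circ(\bar x,b)$. For positive $\varphi$, define a conjunctive formula $\varphi^\circ(\bar x,b)$ by using these atoms, commuting with $\wedge$ and $\exists$, and putting
$$\top^\circ=\top,\qquad\bot^\circ=(b=0),\qquad(\alpha\vee\beta)^\circ(b)=\exists c,d\,\big(b=c\sqcup d\wedge\alpha^\circ(c)\wedge\beta^\circ(d)\big).$$
Besides the non-disjunctive members of $\Theta$, we impose the following dependencies.

- (B1) $P^\circ(\bar x,1)\leftrightarrow P(\bar x)$, also for equality.
- (B2) For each $\bar x$, the set of $b$ with $P^\circ(\bar x,b)$ is a Boolean ideal: it contains 0 and is closed downwards and under joins.
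- (B3) For each $b$, the relations $eq^\circ(\cdot,\cdot,b)$ are equivalences, and congruences for every $P^\circ(\cdot,b)$.
- (B4) For all $x,y,b$ there is a $z$ with $eq^\circ(z,x,b)$ and $eq^\circ(z,y,\neg b)$.
- (B5) $\varphi^\circ(\bar x,b)\to\psi^\circ(\bar x,b)$, for each $\varphi\to\psi$ in $\Theta$.

The expansion $M^\circ$ has just the truth values 0 and 1, and $P^\circ(\bar x,b)$ holds in it iff $b=0$ or $P(\bar x)$. In $M^\circ$, the formula $\varphi^\circ(\bar x,0)$ is always true and $\varphi^\circ(\bar x,1)$ is equivalent to $\varphi(\bar x)$. Thus $M^\circ$ is legal.

*Quotients* Let $N$ be legal for $\mathcal T^\circ$, and let $u$ be an ultrafilter of its Boolean algebra. Define an $L$-database $N_u$ by identifying $x$ and $y$ if $eq^\circ(x,y,b)$ for some $b\in u$, and by letting $P(\bar x)$ hold if $P^\circ(\bar x,b)$ for some $b\in u$. This is well defined by (B2) and (B3).

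We claim that $I_\varphi(\bar a)=\{b:N\models\varphi^\circ(\bar a,b)\}$ is a Boolean ideal, and that it meets $u$ iff $N_u\models\varphi(\bar a)$. A Boolean ideal contains $b$ iff it meets every ultrafilter that contains $b$. So the claim implies
$$N\models\varphi^\circ(\bar a,b)\iff N_u\models\varphi(\bar a)\text{ for all }u\ni b.\tag{1}$$

We prove the claim by induction. It holds for atoms by definition. Conjunction and disjunction give the intersection and the join of two Boolean ideals. An ultrafilter meets the intersection iff it meets both, and meets the join iff it meets one.

For $\exists y\,\alpha$ we obtain the union of the sets $I_\alpha(\bar a,y)$, and only closure under joins needs proof. Let $b\in I_\alpha(\bar a,y)$ and $c\in I_\alpha(\bar a,y')$. By (B4), choose $z$ equal to $y$ on $b$ and to $y'$ on $\neg b$. Then $N_u\models\alpha(\bar a,z)$ whenever $b\sqcup c\in u$. By (1) for $\alpha$, we have $b\sqcup c\in I_\alpha(\bar a,z)$. This proves the claim.

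By the claim and (B5), each $N_u$ is legal for $\mathcal T$. Let $\pi_u:N\to(N_u)^\circ$ be the quotient map, sending a truth value to 1 iff it is in $u$. An atom holds in $N$ iff its image holds under every $\pi_u$. This follows from (1) and (B1), and for the Boolean operations from the fact that ultrafilters separate truth values.

*Clauses* Let $C=\exists b_1\dots b_m\exists\bar x\,\gamma$, where the $b_j$ are the truth-value variables and $\gamma$ is a conjunction of atoms. For $\varepsilon\in\{0,1\}^m$, obtain $\gamma_\varepsilon$ by substituting $\varepsilon$, evaluating the Boolean operations and Boolean equalities, and replacing $P^\circ(\bar t,0)$ by $\top$ and $P^\circ(\bar t,1)$ by $P(\bar t)$. Put $C^\flat=\bigvee_\varepsilon\exists\bar x\,\gamma_\varepsilon$. Then $M^\circ\models C$ iff $M\models C^\flat$. We show that
$$N\models C\iff N_u\models C^\flat\text{ for all }u.\tag{2}$$

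From left to right, apply $\pi_u$. Conversely, (1) provides truth values $d_\varepsilon$ with join 1, and tuples $\bar a_\varepsilon$ with $N\models\gamma_\varepsilon^\circ(\bar a_\varepsilon,d_\varepsilon)$. Shrink the $d_\varepsilon$ so that they are disjoint and still have join 1. Repeated use of (B4) gives a tuple $\bar a$ that equals $\bar a_\varepsilon$ in $N_u$ whenever $d_\varepsilon\in u$. Let $b_j$ be the join of the $d_\varepsilon$ with $\varepsilon_j=1$. Each $u$ contains exactly one $d_\varepsilon$, and $\pi_u$ sends $(\bar b,\bar a)$ to $(\varepsilon,\pi_u\bar a_\varepsilon)$, which satisfies $\gamma$. Hence $(\bar b,\bar a)$ satisfies every atom of $\gamma$ in $N$.

By (2), $D^\flat\succeq C^\flat$ implies $D\succeq C$. The expansions $M^\circ$ give the converse. For the last assertion, take $C=\varphi^\circ(1)$. ∎

### 3.4 Proof of Theorem 1

*Necessity* By Lemma 1, an ideal extension satisfies (a) and (b). Both conditions pass to $\mathcal B$, since $\succeq$ is unchanged on $L$ and the restriction of a canonical database is canonical.

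*Sufficiency* If $\mathcal B$ has no legal database, all clauses are equivalent and the empty operator is ideal. Otherwise apply Lemmas 3, 4 and 5 in turn. The resulting bias contains $\Sigma$, and every legal database of $\mathcal B$ has a legal expansion, so it is an extension. Up to equivalence, its clauses correspond to the positive sentences over runs. The correspondence preserves and reflects $\succeq$, and is computable in both directions. So $\succeq$ is decidable and frontiers are computable, and the bias is ideal by Lemma 1.

*Form of the constraints* Write each dependency as $\varphi(\bar x)\to\exists\bar z\,\psi(\bar x,\bar z)$, with $\varphi$ and $\psi$ conjunctions of atoms. Introduce a predicate $U(\bar x)$, with an implication from $\varphi$ to $U$ and one from $U$ to each atom of $\varphi$. Introduce $V(\bar x,\bar z)$ for $\psi$ in the same way. Replace the dependency by the inclusion dependency $U(\bar x)\to\exists\bar z\,V(\bar x,\bar z)$.

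For each type, add a table $Eq$ with the rule $\top\to Eq(x,x)$ and its first argument as primary key. This table must be equality, and we use it for all equalities in conclusions. Every added predicate is equivalent to a conjunction of old atoms, so the bias remains ideal by Lemma 1. ∎

## 4 RULES AND INCLUSION DEPENDENCIES ARE BOTH NEEDED

One might hope to do without rules, and to use only the constraints that a relational schema normally declares. Our graph example shows that this is impossible, however many tables are added.

**Theorem 2** *Let a bias have a binary predicate $e$ on one type, and a legal database in which the table of $e$ is an undirected triangle. Suppose that its constraints are either*

*(i) functional dependencies, inclusion dependencies and name constraints, or*

*(ii) functional dependencies and rules.*

*Then, in either setting, the triangle clause $K$ has no frontier. In particular, the graph example has no ideal extension of either kind.*

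**Proof** Suppose $E_1,\dots,E_r$ is a frontier. If a graph $G$ is 3-colourable, then $K\wedge G\sim K$. If not, the given database shows that $K\wedge G\succ K$. Hence
$$G\text{ is not 3-colourable}\iff K\wedge G\succeq E_i\text{ for some }i.\tag{3}$$

*Case (i)* By Lemma 1, $K$ has a canonical database $M$. It satisfies no $E_i$. Let $m_1,m_2,m_3$ satisfy $K$ in $M$. Let $k$ bound the number of atoms plus variables in each $E_i$, and let $G$ be an odd wheel with more than $k$ edges.

For each edge $\alpha$ of $G$, take a copy $N_\alpha$ of the power $M^6$. We view its elements as functions from the six proper 3-colourings of $\alpha$ to $M$. Glue these copies as follows. Constant functions with the same value are identified across all edges. Functions that depend only on the colour of a vertex $v$, and in the same way, are identified across the edges at $v$. A function on the six colourings that is determined by each endpoint separately is constant. Hence no two elements of one copy are identified. Let $N$ be the resulting union, which is finite if $M$ is.

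Let $\alpha\ne\beta$ be edges. Elements $f\in N_\alpha$ and $g\in N_\beta$ are identified iff they agree on every colouring of the endpoints that is proper on both edges. Indeed, for disjoint edges agreement forces both functions to be constant. For edges that share a vertex, it forces both to depend only on the colour of that vertex.

Each $N_\alpha$ is legal, so $N$ satisfies the inclusion dependencies and name constraints. Suppose that facts of $N_\alpha$ and $N_\beta$ agree on the left side of a functional dependency. Evaluating at any such colouring gives two facts of $M$ that agree on the left side, and hence on the right side. So the right sides are identified, and $N$ is legal.

The constant functions show that $N\models K$. Sending each vertex $v$ to the function $\chi\mapsto m_{\chi(v)}$ shows that $N\models G$. By (3), $N$ satisfies some $E_i$. A satisfying assignment uses elements and facts from at most $k$ copies. Their edges form a proper subgraph of $G$, which has a proper 3-colouring. Evaluation at this colouring is a homomorphism from the union of these copies to $M$. Thus $M\models E_i$, a contradiction.

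*Case (ii)* The chase creates no new elements, so the right side of (3) is computed from $G$ by a fixed Datalog program. The program has constants for the vertices of $K$, for the constants of the bias and for one spare element of each type; these can be compiled into predicate names. It applies the rules and functional dependencies, treating equality as a derived congruence. It accepts when it derives $\bot$ or some $E_i$. But Dawar proved that 3-colourability of finite graphs is not definable in infinitary logic with finitely many variables [8]. That logic contains Datalog and is closed under negation, which contradicts (3). ∎

The proof is unchanged if $e$ has further arguments that are held fixed at constants or head variables, such as the graph identifier and edge label in [14].

## 5 APPLICATIONS IN ILP ALGORITHMS

For many schemas used in ILP the machine is unnecessary. In this section we work in the finite setting. A *subdatabase* is obtained by deleting facts and elements, keeping the constants and keeping all domains nonempty.

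**Definition** A bias is *local* if there is a computable function $f$ such that any set of at most $n$ facts and elements of a legal database lies in a legal subdatabase with at most $f(n)$ elements.

Functional dependencies with rules are local, because induced subdatabases are legal. Functional dependencies with acyclic inclusion dependencies are local, because each fact needs only boundedly many supporting facts. Adding head variables preserves locality.

Let $\mathcal B^{\ne}$ be the disjunctive bias that adds to $\mathcal B$, for each type, a predicate $neq$ with
$$\top\to x=y\vee neq(x,y),\qquad neq(x,x)\to\bot.$$

**Theorem 3** *In the finite setting:*

*(i) If $\mathcal B$ is local, then $(\mathcal B^{\ne})^\circ$ is an ideal extension of $\mathcal B$. It remains so when head variables of the original types are added.*

*(ii) Let $\mathcal B$ consist of functional dependencies, inclusion dependencies and name constraints. It has an ideal extension for every finite list of additional head variables iff it is local.*

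**Proof** *Part (i)* We apply Lemma 2 to $\mathcal B^{\ne}$, in which $neq$ is inequality and homomorphisms are therefore injective. For a sentence $\varphi$ of length $n$, the witnesses are its legal models with at most $f(n)$ elements. By locality, every legal model of $\varphi$ contains a witness, and so dominates it.

Let $c$ be the number of types plus the number of constants. Let $\nu_A$ be the disjunction of the diagrams $\delta(A')$ of all databases $A'$, legal or not, that interpret $neq$ as inequality, have at most $|A|+c$ elements and have no homomorphism to $A$. It fails in $A$. Suppose that it fails in $M$. Then $M$ has at most $|A|+c$ elements, since otherwise a subdatabase of exactly that size would provide a true disjunct. So $M$ itself maps to $A$ and is dominated by $A$.

Lemmas 2, 5 and 1 now give the ideal operator. Adding head variables does not change the new constraints.

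*Part (ii)* One direction is part (i). For the other, take a predicate $P$ and fresh head variables $\bar a$. If the clause $P(\bar a)$ is unsatisfiable, the table of $P$ is always empty. Otherwise Theorem 1 gives it a finite canonical database $U$, and $P(\bar a)\sim\delta(U)$.

Every fact $P(\bar m)$ of a legal database $M$ therefore lies in a homomorphic image of $U$. This image satisfies the inclusion dependencies because $U$ does, and the other constraints because it is part of $M$. Elements are treated in the same way, using the clause $\top$ with one fresh head variable. Unions of legal subdatabases of $M$ are legal, so $\mathcal B$ is local with a linear $f$. ∎

The frontier in part (i) uses the same finiteness phenomenon as theory refinement under OI [10]. Lemma 5 turns it into refinement of single clauses with their ordinary meaning.

A learner can compute the auxiliary tables of this extension from the data, in polynomial time for a fixed language. They are inequality, the truth tables, and the views $P^\circ(\bar x,b)$ defined by "$b=0$ or $P(\bar x)$". By the proof of Lemma 5, every refinement step loses an example in some finite legal database equipped with these views.

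In our graph example, every model of $K$ contains a loop or a triangle on three distinct vertices. Taking these two witnesses, the missing frontier of $K$ consists of two clauses, which express:

- $K$, and there are two distinct vertices;
- $K$, and there is a loop or there are four distinct vertices.

The second is a common generalization of all the clauses $K\wedge W$ of Section 2.

Cyclic foreign keys can separate the two settings. Consider a table $emp(X,Boss)$ with primary key $X$ and a foreign key from $Boss$ to $X$. Long cycles show that this bias is not local. Over finite databases there is therefore a head for which no extension is ideal. In the unrestricted setting its subsumption is decidable [12], so it has an ideal extension for every head.

## 6 CONCLUSIONS

We have characterized when auxiliary predicates and finitely many dependencies can make a Datalog language with a fixed head ideal, without Object Identity and without excluding a legal database. The only obstacles are undecidable subsumption and, over finite databases, the lack of finite canonical databases. For graph clauses, keys, foreign keys and participation constraints cannot achieve this on their own, but together with Datalog rules they can.

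The price is a larger hypothesis language: a refinement chain between two original clauses may pass through clauses that use auxiliary predicates. We have given no useful bounds on the size of frontiers or the length of chains. Obtaining such bounds for fragments of the extension in Section 5 would be the next step towards an implementation. It also remains open whether, for a bias that is not local but meets the criterion for every head, a single extension can serve all heads.
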